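# Arms Races Determine Nash Regret in Exponentially Large Matrix Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-player zero-sum games with $m$ actions and an unknown payoff matrix, where the learner observes both actions and one noisy payoff per round. The Nash regret bounds of Exp3, UCB (O'Donoghue et al., 2021) and the co-evolutionary algorithm CoEBL (Lin, 2025) become useful only after $m$ rounds. Lin (2025) leaves exponentially large games open.

We determine which such games can be learned in polynomially many rounds when the names of the actions carry no information. The answer is given by the length $L$ of the longest *arms race*, a sequence of strategies each of which beats everything used before it. For $L$ rounds, even a learner that knows the matrix up to a relabelling falls short of the value. We give one algorithm, Hall-of-Fame Bandit Learning (HoFBL), that comes within $O(\varepsilon)$ of the value of every game after $\tilde O(L^2\varepsilon^{-6}\log m)$ rounds. The exponent $2$ is optimal.

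For symmetric games whose actions fall into $k$ hidden phenotypes, we show that the minimax Nash regret, with no restriction on $m$, is $\tilde\Theta(\min\{T,k\sqrt T\})$. On the Diagonal benchmark with $2^n$ actions, HoFBL has regret $\tilde O(n\sqrt T)$, while Exp3, UCB and CoEBL need exponentially many rounds.

## 1 Introduction

### 1.1 Exponentially Large Zero-Sum Games

In a matrix game $A\in[-1,1]^{m\times m}$, the learner chooses a row $i$, the opponent chooses a column $j$, and the learner receives $A_{ij}$ in expectation. A learner who knows $A$ can secure the value
$$V_A^*=\max_{x\in\Delta_m}\min_{y\in\Delta_m}x^{\mathsf T}Ay .$$
A learner who does not know $A$ is judged by its Nash regret, the total amount by which its rewards fall short of this value.

Lin (2025) proved a bound of $\tilde O(m\sqrt T)$ for CoEBL and tested it on the games Diagonal and BiggerNumber, which have $m=2^n$ actions. All the tested algorithms deteriorated as $n$ grew. For a single-agent bandit this is unavoidable, because one good arm among $2^n$ cannot be found quickly.

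A game in which both players share an action set offers another source of good actions. An opponent can profit from a strong action only by playing it, and the learner can then play it too. We ask how far this can replace exploration.

### 1.2 Co-evolutionary Arms Races

Competitive coevolution has long used this idea. A *hall of fame* stores strategies that were successful in earlier generations (Rosin and Belew, 1997). The other side must then find something that beats the whole archive, and the result is an arms race.

Under bandit feedback an archive is expensive. Two stored actions cannot be compared offline, so each evaluation costs a round of real play. The opponent may also never repeat an action, so storing everything gives as many arms as there are rounds. The learner has to decide when to store actions, which ones to store, and how much to spend on testing each.

### 1.3 Contributions

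Our main result (Theorem 1) shows that one combinatorial quantity, the arms-race length, determines the learning time of **every** matrix game up to a polynomial. The lower bound holds for learners tailored to the game, and the upper bound is attained by a single algorithm.

For symmetric games with $k$ hidden phenotypes we determine the minimax regret up to logarithmic factors (Theorems 2 and 3). It has the form of the CoEBL bound, with $m$ replaced by $k$. In particular, the rate $\sqrt{kT}$ that one would expect from Exp3 is unattainable, and the quadratic gap in Theorem 1 cannot be reduced.

Finally, we separate the two large benchmarks of Lin (2025): Diagonal is learnable in polynomially many rounds and BiggerNumber is not.

### 1.4 Related Works

#### Regret Analysis of Bandit Learning in Matrix Games

Adversarial bandit algorithms give Nash regret $\tilde O(\sqrt{mT})$ (Auer et al., 2002; Audibert and Bubeck, 2009). Optimistic methods give $\tilde O(m\sqrt T)$ (O'Donoghue et al., 2021; Lin, 2025). Following Maiti et al. (2025) and Ito et al. (2026), Zhang (2026) obtained $C(A)\log^2T$ for every game, with a constant that depends on the matrix and its dimensions. These bounds do not address the regime $T\ll m$.

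Our selection rule combines implicit exploration (Neu, 2015) with multi-scale learning rates (Bubeck et al., 2017). It gives unequal guarantees to different arms, as in Lattimore (2015).

#### Imitation and Population Methods

Feldman et al. (2010) showed that imitation gives regret $O(m\sqrt T)$ in symmetric games without any payoff observations, and Ablin and Cohen (2025) extended this to Markov games. Duersch et al. (2012) characterised when a noiseless imitate-if-better rule is unbeatable.

The closest arguments to ours bound the number of times a pool of strategies must grow. Rosin and Belew (1996) use the length of transitive chains for this purpose. Assos et al. (2023) run multiplicative weights on a growing pool and bound the number of phases by a threshold dimension. They treat the double oracle method (McMahan et al., 2003) in the same way; see also Hanneke et al. (2021). Buzaglo et al. (2025) study large games with a planted set of superior actions. These algorithms obtain new actions from a search oracle. We borrow the phase structure, but our learner has no oracle and sees one noisy entry per round.

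Comparing with algorithms that know the instance up to a permutation is an established form of instance optimality (Afshani et al., 2017).

## 2 Preliminaries

### 2.1 Notations

We write $[m]=\{1,\dots,m\}$, and $\Delta_m$ for the set of distributions on $[m]$. For an action $a$ and $x,y\in\Delta_m$, put $A(a,y)=\sum_jA_{aj}y_j$ and $A(x,y)=x^{\mathsf T}Ay$. Throughout, $m\ge2$, the horizon $T\ge2$ is known, and
$$\Lambda:=\lceil10\ln T\rceil .$$
The notation $\tilde O,\tilde\Theta$ hides polylogarithmic factors, except that $\log m$ is always displayed in our bounds.

### 2.2 Matrix Games and Nash Regret

In round $t$ the learner draws $i_t$ and the opponent draws $j_t$, independently given the past. The learner then observes $(i_t,j_t,r_t)$. The opponent may know $A$ and the whole past, including the learner's internal state. We assume:

> (A): $r_t\in[-1,1]$, and its mean given the past and both players' current choices is $A_{i_tj_t}$.

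Appendix A.4 extends the upper bounds to sub-Gaussian noise. A game is *symmetric* if $A=-A^{\mathsf T}$, in which case $V_A^*=0$.

**Definition 1 (Nash Regret).** $\mathcal R(A,\mathrm{Alg},T)$ is the supremum of $\mathrm E\sum_{t=1}^T(V_A^*-r_t)$ over all opponents and all reward processes satisfying (A).

A learner with the equilibrium of $A$ built in has no regret, so a lower bound for a single game must hide something. We hide only the names of the actions.

**Definition 2 (Informed Learner).** A *relabelling* of $A$ is a game $A^\pi_{ij}=A_{\pi(i)\pi(j)}$, where $\pi$ is a permutation of $[m]$. An *informed learner* plays $A^\pi$ knowing $A$ but not $\pi$. After round $t$ it is also told $\pi(i_t)$ and $\pi(j_t)$.

Every bandit algorithm is an informed learner that ignores the extra information.

### 2.3 Arms Races and Phenotypes

**Definition 3 (Arms Race).** Let $\varepsilon\in(0,1]$. A strategy $y\in\Delta_m$ *$\varepsilon$-beats* an action $a$ if $A(a,y)\le V_A^*-\varepsilon$. A sequence $y_1,\dots,y_\ell$ is an *$\varepsilon$-arms race* if each $y_t$ $\varepsilon$-beats

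1. every action in the supports of $y_1,\dots,y_{t-1}$, and
2. all but at most a fraction $\varepsilon/(8\ell)$ of the $m$ actions.

The greatest length of such a sequence is $L(A,\varepsilon)$, which is $0$ if there is none.

The first condition defeats copying and the second defeats random guessing. A prefix of an arms race is an arms race. No strategy $\varepsilon$-beats its own best response, so $L(A,\varepsilon)\le\varepsilon m/8$.

**Definition 4 (Phenotypes).** $k(A,\varepsilon)$ is the least number of classes in a partition of the actions such that two rows in one class differ by at most $\varepsilon$ in every entry. The number of *phenotypes* is $k(A,0)$, the number of distinct rows.

The learner knows neither of these quantities, nor the partition.

## 3 Hall-of-Fame Bandit Learning

### 3.1 Learning from the Opponent and HoFBL

The algorithm runs in stages. A stage has an aspiration level $\rho\le1$, an accuracy $\varepsilon\le1$ and a budget $W\le T$, and is divided into generations. All play stops after round $T$.

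**Algorithm 1: Stage$(\rho,\varepsilon,W)$**

1. Draw *immigrants* $c_{0,1},c_{0,2},\dots$ independently and uniformly from $[m]$. Set $\eta_p=\varepsilon/(4\Lambda p)$ for $p\in[T]$.
2. For generation $g=1,\dots,\lfloor W\rfloor$:
   - **Population.** Form a list $a_1,a_2,\dots$ of actions. The odd slots hold $c_{0,1},c_{0,2},\dots$. The even slots hold $c_{1,1},\dots,c_{g-1,1},c_{1,2},\dots,c_{g-1,2},\dots$, or copies of $c_{0,1}$ if $g=1$. Let $w$ be the distribution on the first $T$ slots with $w_p\propto p^{-2}$.
   - **Selection.** In each round, draw a slot $q\sim w$, play $a_q$, and observe $j_t,r_t$. For $p\in[T]$ set
   $$\hat f_p=\frac{\mathbf 1\{p=q\}}{w_p+\eta_p}\cdot\frac{1-r_t}{2},\qquad w_p\leftarrow w_p\,e^{\eta_p(\lambda-\hat f_p)},$$
   where $\lambda\ge0$ is the number that makes the new weights sum to one.
   - **Stopping.** The generation ends, and is called *lost*, once the sum of $\rho-3\varepsilon-r_t$ over its rounds reaches $W/g$.
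   - **Hall of fame.** Let $\bar y_g$ be the empirical distribution of the opponent's actions in this generation. Draw $c_{g,1},c_{g,2},\dots$ independently from $\bar y_g$.

**Algorithm 2: HoFBL**

- *General version, with input $\varepsilon\in(0,1]$.* For $s=0,1,\dots,\lceil2/\varepsilon\rceil$, run Stage$(1-s\varepsilon,\ \varepsilon,\ \varepsilon^2T/\Lambda)$.
- *Symmetric version, with no accuracy input.* For $s=0,1,\dots,\lfloor\log_2T\rfloor$, put $\varepsilon_s=2^s/T$ and run Stage$(0,\ \varepsilon_s,\ \varepsilon_sT/\Lambda)$.

If all stages end before round $T$, the learner plays arbitrarily.

Only the first $T$ slots are ever played, so the infinite lists are just a convenience for the analysis. A round requires updating $T$ weights and solving one monotone equation for $\lambda$. Random immigrants are a standard evolutionary device (Grefenstette, 1992).

The selection intensities $\eta_p$ decrease harmonically. The whole list therefore costs only a logarithmic factor more to explore than its first member, and the guarantee against slot $p$ degrades linearly in $p$.

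### 3.2 Regret Analysis of HoFBL

We state the results and sketch their proofs here. Complete proofs are in the appendix.

**Lemma 1.** *Let $K=28\Lambda^2/\varepsilon$. Given the history at the start of a generation, with probability at least $1-(T+1)e^{-\Lambda}$, every initial segment $I$ of the generation and every slot $p\ge1$ satisfy*
$$\sum_{t\in I}(A_{a_pj_t}-r_t)\le\varepsilon|I|+Kp. \tag{1}$$

**Lemma 2.** *Consider Stage$(\rho,\varepsilon,W)$ with $\rho\le V_A^*$. Suppose that one of the following holds:*

- *(a) $W\ge2300\,(L(A,\varepsilon)+1)^2\Lambda^3\varepsilon^{-4}\ln m$;*
- *(b) $A$ is symmetric and $W\ge112\,k(A,\varepsilon)^2\Lambda^5/\varepsilon$;*
- *(c) $W\ge56\,m\Lambda^3/\varepsilon$.*

*Then, given the history at its start, the stage lasts until round $T$ with probability at least $1-1/T$.*

**Theorem 1 (Main Result).** *Let $A\in[-1,1]^{m\times m}$ be any game, let $\varepsilon\in(0,1]$, and put $L=L(A,\varepsilon)$.*

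- *(a) If $T\le L$, every informed learner has Nash regret at least $\varepsilon T/2$ on some relabelling of $A$.*
- *(b) If $T\ge10^4(L+1)^2\varepsilon^{-6}\Lambda^4\ln m$, the general version of HoFBL has Nash regret at most $11\varepsilon T$ on every relabelling of $A$.*
- *(c) If $A$ is symmetric, the symmetric version satisfies (b) with $\varepsilon^{-5}$ in place of $\varepsilon^{-6}$.*

*Sketch of Proof.* For (a), the opponent plays through the arms race. The learner can only repeat an action already seen or try a random one, and both are beaten.

For (b) and (c), Lemma 1 shows that a generation is lost only if $\bar y_g$ beats all the leading members of the population. A small sample from $\bar y_g$ does the same, and this sample joins the population. The samples from successive lost generations thus form an arms race, so at most $L$ generations are lost. ∎

Let $T_{\rm inf}(A,\varepsilon)$ be the least horizon $T$ at which some informed learner has regret below $\varepsilon T/2$ on every relabelling of $A$. Part (a) gives $L+1\le T_{\rm inf}$.

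Call a family of games *polynomially learnable* if, for each member and each $\varepsilon$, some learner has regret at most $\varepsilon T$ on all its relabellings at a horizon $T\le\mathrm{poly}(\log m,1/\varepsilon)$. Theorem 1 immediately gives the following.

**Corollary 1.** *On every game, HoFBL has regret at most $11\varepsilon T$ at all horizons beyond $\tilde O(T_{\rm inf}(A,\varepsilon)^2\varepsilon^{-6}\log m)$. A family is polynomially learnable if and only if its members satisfy $L(A,\varepsilon)\le\mathrm{poly}(\log m,1/\varepsilon)$, and in that case HoFBL learns it.*

When there are few phenotypes, the same algorithm attains a square-root rate with no dependence on $m$.

**Theorem 2.** *Let $A$ be symmetric and $\varepsilon\in(0,1]$. If $T\ge112\,k(A,\varepsilon)^2\Lambda^6/\varepsilon^2$, the symmetric version of HoFBL has Nash regret at most $11\varepsilon T$. If $A$ has $k$ phenotypes, its Nash regret is*
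$$O\big(\min\{k\sqrt T\log^3T,\ \sqrt{mT}\log^2T\}\big).$$

*Sketch of Proof.* A phenotype of accumulated frequency $Q$ in the lost generations appears at rank about $1/Q$ in some hall-of-fame list. Rare phenotypes therefore have weak guarantees in (1), but they carry little weight in the identity $A(\bar y_g,\bar y_g)=0$. It follows that each lost generation either shows a new phenotype or doubles the product of the accumulated frequencies. This can happen only $O(k\log T)$ times. ∎

### 3.3 Optimality of the Bounds

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $k\ge5$, $T\ge100$ and $m\ge10^3\Lambda^4T^2$. For every bandit algorithm there is a symmetric game with $m$ actions and at most $k$ phenotypes such that*
$$\mathcal R(A,\mathrm{Alg},T)\ge c\,\frac{\min\{T,k\sqrt T\}}{\log^{12}T}.$$

*Sketch of Proof.* The opponent traverses a binary tree with nearly $k$ leaves, and the payoffs make copying its earlier moves unprofitable. It repeats the traversal nearly $k$ times. Each traversal needs only one new phenotype, a *key*, which disables all but one secret variant of each node. The learner could profit by anticipating the next nodes, but it cannot identify their working variants in time. ∎

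**Corollary 2.** *No bandit algorithm satisfies Theorem 1(b) or Corollary 1 with the exponent $2$ replaced by a smaller constant. This holds even for symmetric games, and even if arbitrary fixed powers of $1/\varepsilon$, $\log m$ and $\log T$ are allowed.*

*Proof.* Take a symmetric game with $k$ phenotypes. An informed learner can play a maximin strategy of the subgame on the actions the opponent has shown so far. Its expected payoff is negative only when the opponent shows a new phenotype, so its regret is at most $k$. Hence $L+1\le T_{\rm inf}\le2k/\varepsilon+1$.

Now take $T=k^2$, $m=10^3\Lambda^4T^2$ and $\varepsilon=\log^{-13}T$. For large $k$, a smaller exponent would give regret $O(T/\log^{13}T)$ on all these games, contradicting Theorem 3. ∎

## 4 Results on Benchmark Games

### 4.1 Rock-Paper-Scissors and Low-Rank Games

Replace rock, paper and scissors by any numbers of unlabelled copies, in any proportions. Theorem 2 still gives regret $\tilde O(\sqrt T)$.

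More generally, the rows of a game of rank $r$ lie in the unit ball of an $r$-dimensional normed space. The usual volume bound gives $k(A,\varepsilon)\le(5/\varepsilon)^r$. Every symmetric game of rank $r$ is therefore learned with regret $\tilde O(T^{1-1/(2r+2)})$, for any $m$ and without access to features.

### 4.2 Diagonal Game

In the version of Diagonal used by Lin (2025), the actions are the strings in $\{0,1\}^n$. The string with more ones wins, and equal counts draw. There are $n+1$ phenotypes, so
$$\mathcal R(\text{Diagonal},\text{HoFBL},T)=O(n\sqrt T\log^3T).$$

**Proposition 1.** *Any algorithm that is equivariant under permutations of the row labels alone has regret at least $T(1-T2^{-n})$ on Diagonal. This includes Exp3, Exp3-IX, UCB and CoEBL with symmetric tie-breaking.*

*Proof.* Let the opponent always play $1^n$, with no noise. Rewards are never positive, and they equal $-1$ until the learner plays $1^n$. If the algorithm is fed this column and the constant reward $-1$, equivariance makes each of its actions uniform. It therefore plays $1^n$ within $T$ rounds with probability at most $T2^{-n}$. ∎

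### 4.3 BiggerNumber Game

In the ternary version of BiggerNumber (Zhang and Sandholm, 2024; Lin, 2025), the actions are $m=2^n$ integers and the larger one wins. List the top $\ell=\lfloor\sqrt{m/8}\rfloor$ integers in increasing order. Each beats its predecessors and fails to beat at most $\ell\le m/(8\ell)$ actions, so they form a $1$-arms race.

By Theorem 1(a), every informed learner has regret at least $T/2$ on some relabelling, for all $T\le2^{(n-3)/2}$. Any fast algorithm for this game must therefore use the encoding of the actions.

## 5 Conclusion and Discussion

The time needed to secure the value of an unlabelled matrix game is determined, up to a polynomial, by its longest arms race. A hall of fame with random immigrants and bandit selection is polynomially competitive with any learner on any game. The cost of not knowing the game is a square, and this is best possible.

The results have limits. They concern Nash regret and do not imply convergence in self-play, where neither player need ever discover a strong action. We have not optimised the logarithmic factors or the power of $1/\varepsilon$ in Theorem 1, and we have not run experiments.

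Our benchmark also ignores any structure in the encoding of actions. A natural next question is which quantity replaces the arms-race length when the learner can apply mutation or crossover to the actions it has seen.

## References

- D. Ablin, A. Cohen (2025). Playing Markov games without observing payoffs. arXiv:2509.00179.
- P. Afshani, J. Barbay, T. Chan (2017). Instance-optimal geometric algorithms. *J. ACM*.
- A. Assos, I. Attias, Y. Dagan, C. Daskalakis, M. Fishelson (2023). Online learning and solving infinite games with an ERM oracle. *COLT*.
- J.-Y. Audibert, S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth (1987). Occam's razor. *Inf. Process. Lett.*
- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh (2017). Online auctions and multi-scale online learning. *EC*.
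- G. Buzaglo, N. Golowich, E. Hazan (2025). The hidden game problem. arXiv:2510.03845.
- P. Duersch, J. Oechssler, B. Schipper (2012). Unbeatable imitation. *Games Econ. Behav.*
- M. Feldman, A. Kalai, M. Tennenholtz (2010). Playing games without observing payoffs. *ICS*.
- J. Grefenstette (1992). Genetic algorithms for changing environments. *PPSN*.
- S. Hanneke, R. Livni, S. Moran (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*.
- S. Ito, H. Luo, A. Maiti, T. Tsuchiya, Y. Wu (2026). Adversarial learning in games with bandit feedback: logarithmic pure-strategy maximin regret. arXiv:2602.06348.
- S. Kwapień, A. Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*
- T. Lattimore (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
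- S. Lin (2025). Randomised optimism via competitive co-evolution for matrix games with bandit feedback. arXiv:2505.13562.
- R. Lipton, N. Young (1994). Simple strategies for large zero-sum games with applications to complexity theory. *STOC*.
- A. Maiti, K. Jamieson, L. Ratliff (2025). On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. *SAGT*.
- H. B. McMahan, G. Gordon, A. Blum (2003). Planning in the presence of cost functions controlled by an adversary. *ICML*.
- G. Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- B. O'Donoghue, T. Lattimore, I. Osband (2021). Matrix games with bandit feedback. *UAI*.
- C. Rosin, R. Belew (1996). A competitive approach to game learning. *COLT*.
- C. Rosin, R. Belew (1997). New methods for competitive coevolution. *Evol. Comput.*
- B. H. Zhang, T. Sandholm (2024). Exponential lower bounds on the double oracle algorithm in zero-sum games. *IJCAI*.
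- Y. Zhang (2026). Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812.

## A Appendix

### A.1 Summary of Regret Bounds

The table refers to symmetric games with $m$ actions and $k$ phenotypes, and omits logarithmic factors.

| Algorithm | Nash regret | On Diagonal |
|---|---|---|
| Exp3 (Auer et al., 2002) | $\sqrt{mT}$ | $2^{n/2}\sqrt T$ |
| Copycat (Feldman et al., 2010) | $m\sqrt T$ | $2^n\sqrt T$ |
| UCB (O'Donoghue et al., 2021), CoEBL (Lin, 2025) | $m\sqrt T$ | $2^n\sqrt T$ |
| HoFBL (**Theorem 2**) | $\min\{k\sqrt T,\sqrt{mT}\}$ | $n\sqrt T$ |
| Lower bound for large $m$ (**Theorem 3**) | $\min\{T,k\sqrt T\}$ | |

### A.2 Technical Lemmas

**Lemma 3.**

1. *(Ville) A nonnegative supermartingale started at $1$ ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$.*
2. *(Hoeffding) The average of $N$ i.i.d. variables in $[-1,1]$ exceeds its mean by more than $\varepsilon$ with probability at most $e^{-N\varepsilon^2/2}$.*
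3. *Suppose two processes differ only in the conditional means of their $\pm1$ rewards, and all these means lie in $[-\gamma,\gamma]$ with $\gamma\le1/2$. If the expected number of rounds in which the means differ is at most $D$ under one of the processes, their total variation distance is at most $2\gamma\sqrt D$.*

*Proof.* The first two parts are standard (Lattimore and Szepesvári, 2020). For the third, the KL divergence between $\pm1$ variables with means $a$ and $b$ is at most their $\chi^2$ divergence $(a-b)^2/(1-b^2)\le6\gamma^2$. The chain rule and Pinsker's inequality bound the distance by $\sqrt{3\gamma^2D}$. ∎

Call $z\in\{\pm1\}^2$ a *spin*, and define
$$\omega(z,z')=\tfrac14\,(z_2z_1'-z_1z_2').$$
This function is antisymmetric and $|\omega|\le1/2$. The next lemma is a form of the logarithmic growth of triangular truncation (Kwapień and Pełczyński, 1970).

**Lemma 4.** *Let $T\ge100$ and $1\le n\le T$. There are random spins $z^1,\dots,z^n$ with $\mathrm E\,\omega(z^s,z^t)\le-1/\Lambda$ for all $s<t$.*

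*Proof.* Draw $\theta\in[1/n,\pi]$ with density $\cot(\theta/2)/Z$, where $Z=-2\ln\sin\frac1{2n}\le2\ln(\pi n)$. Given $\theta$, draw all coordinates independently, with $\mathrm E[z^t\mid\theta]=(\cos t\theta,\sin t\theta)$. Then $\mathrm E\,\omega(z^s,z^t)=-\frac14\mathrm E\sin(r\theta)$, where $r=t-s$.

The function
$$\sin(r\theta)\cot(\theta/2)=1+2\sum_{q=1}^{r-1}\cos q\theta+\cos r\theta$$
has integral $\pi$ over $[0,\pi]$ and is at most $2r\le2n$. Its integral over $[1/n,\pi]$ is therefore at least $\pi-2>1$. So $\mathrm E\,\omega(z^s,z^t)\le-1/(8\ln(\pi T))$, which is at most $-1/\Lambda$ because $T\ge\pi^4$. ∎

### A.3 Omitted Proofs

#### Proof of Lemma 1

For $p>T$ the left side of (1) is at most $2T\le Kp$, so assume $p\le T$. Number the rounds of $I$ as $1,\dots,n$. Put
$$f_t=\frac{1-r_t}2,\qquad\bar f_{t,q}=\frac{1-A_{a_qj_t}}2,\qquad\Phi_t=\sum_{q\le T}\frac{w_{t,q}}{\eta_q},\qquad X_t=\sum_{q\le T}\eta_q\hat f_{t,q}.$$
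We have $\sum_{q\le T}1/q\le\Lambda$ and $1/(2q^2)\le w_{1,q}\le1/q^2$. Hence
$$\sum_q\eta_q\le\varepsilon/4,\qquad\Phi_1\le\Lambda/\eta_1,\qquad\ln(1/w_{1,p})\le\Lambda .$$

*A pathwise bound.* The inequality $1-e^{-z}\le z$ gives $w_{t+1,q}-w_{t,q}\le w_{t+1,q}\,\eta_q(\lambda_t-\hat f_{t,q})$. Dividing by $\eta_q$ and summing over $q$ yields
$$\Phi_{t+1}-\Phi_t\le\lambda_t-\sum_qw_{t+1,q}\hat f_{t,q}.$$
Only the slot $q$ drawn in round $t$ contributes to the last sum. For that slot, $w_{t,q}\hat f_{t,q}=f_t-X_t\in[0,1]$. Since $\lambda_t\ge0$,
$$w_{t+1,q}\hat f_{t,q}\ge(f_t-X_t)(1-X_t)\ge f_t-2X_t .$$
Also $\eta_p\sum_t(\lambda_t-\hat f_{t,p})=\ln(w_{n+1,p}/w_{1,p})\le\Lambda$. Combining these three facts,
$$\sum_tf_t\le\sum_t\hat f_{t,p}+\frac\Lambda{\eta_p}+\frac\Lambda{\eta_1}+2\sum_tX_t. \tag{2}$$

*Concentration.* For the drawn slot $q$, put $z=\eta_qf_t/w_{t,q}$. Then $\eta_q\hat f_{t,q}\le z/(1+z)\le\ln(1+z)$. Taking expectations given the past and $j_t$,
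$$\mathrm E\,e^{\eta_p\hat f_{t,p}}\le1+\eta_p\bar f_{t,p}\le e^{\eta_p\bar f_{t,p}},\qquad\mathrm E\,e^{X_t}\le1+\sum_q\eta_q\le e^{\varepsilon/4}.$$
Apply Ville's inequality to the resulting $T+1$ supermartingales. With probability at least $1-(T+1)e^{-\Lambda}$, for all $n$ and all $p\le T$,
$$\sum_t\hat f_{t,p}\le\sum_t\bar f_{t,p}+\frac\Lambda{\eta_p},\qquad\sum_tX_t\le\frac{\varepsilon n}4+\Lambda .$$
Substitute into (2) and multiply by two. This gives
$$\sum_t(A_{a_pj_t}-r_t)\le\varepsilon n+\frac{(4p+2)\Lambda}{\eta_1}+4\Lambda\le\varepsilon n+\frac{28\Lambda^2}{\varepsilon}\,p.\qquad∎$$

#### Proof of Lemma 2

At most $T$ generations start, so (1) holds in all of them except with probability $T(T+1)e^{-\Lambda}$. We work on this event. If generation $g$ is lost after $n_g$ rounds, then (1) and the stopping rule give, for every slot $p$,
$$n_g\,A(a_p,\bar y_g)\le n_g(V_A^*-2\varepsilon)+Kp-W/g. \tag{3}$$
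In generation $g$, the immigrant $c_{0,r}$ has slot number at most $2r$. For $1\le h<g$, the action $c_{h,r}$ has slot number at most $2gr$.

**Case (a).** Put
$$\ell=L(A,\varepsilon)+1,\qquad N=\lceil2\Lambda/\varepsilon^2\rceil,\qquad S=\lceil8\ell(N\ln m+\Lambda)/\varepsilon\rceil .$$
Then $\ell N\le S\le41\ell\Lambda\varepsilon^{-3}\ln m$, so the hypothesis gives $2K\ell S\le W\le T$.

For a lost generation $g\le\ell$, inequality (3) shows that $A(a_p,\bar y_g)\le V_A^*-2\varepsilon$ for all $p\le2S$. These slots contain the first $S$ immigrants and all $c_{h,r}$ with $1\le h<g$ and $r\le N$.

Let $y_g$ be the empirical distribution of $c_{g,1},\dots,c_{g,N}$, as in Lipton and Young (1994). These samples are drawn after the population and $\bar y_g$ are fixed. By Hoeffding's inequality, except with probability $T^2e^{-\Lambda}$, each such $y_g$ $\varepsilon$-beats the first $2S$ slots of its generation.

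Next we use the argument of Blumer et al. (1987). There are at most $m^N$ empirical distributions of $N$ actions. Fix one that fails to $\varepsilon$-beat more than a fraction $\varepsilon/(8\ell)$ of all actions. It $\varepsilon$-beats the first $S$ immigrants with probability at most $e^{-S\varepsilon/(8\ell)}\le m^{-N}e^{-\Lambda}$. So, except with probability $e^{-\Lambda}$, no such distribution does.

On these events, if generations $1,\dots,\ell$ were all lost, then $y_1,\dots,y_\ell$ would be an $\varepsilon$-arms race of length $L(A,\varepsilon)+1$. This is impossible. Since $\ell\le W$, the stage lasts until round $T$.

**Case (b).** Fix a partition into $k=k(A,\varepsilon)$ classes, and note that $k\le W\le T$. For a class $\tau$, let $q_g(\tau)$ be its mass under $\bar y_g$, and put $Q_g(\tau)=\sum_{1\le h<g}q_h(\tau)$. We set $q_h=0$ if generation $h$ is never lost. Every nonzero $Q_g(\tau)$ lies in $[1/T,T]$.

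Fix $\tau$ and $r\le\Lambda T$. Given $\bar y_h$, the first $r$ samples from it all miss $\tau$ with probability at most $e^{-rq_h(\tau)}$. Hence
$$M_g=e^{rQ_g(\tau)}\,\mathbf 1\{\text{no }c_{h,r'}\text{ with }1\le h<g,\ r'\le r\text{ lies in }\tau\}$$
is a supermartingale with $M_1=1$. Except with probability $\Lambda T^2e^{-\Lambda}$, none of these supermartingales reaches $e^\Lambda$. Taking $r=\lceil\Lambda/Q_g(\tau)\rceil$, we see that each class with $Q_g(\tau)>0$ has a member in a slot
$$p(\tau)\le2g\big(1+\Lambda/Q_g(\tau)\big)$$
of generation $g$.

Put $G=k\Lambda$, so that the hypothesis reads $W\ge4G^2K\Lambda$. Suppose that generations $1,\dots,G$ are all lost. At most $k$ of them have a class with $q_g(\tau)>0=Q_g(\tau)$. Consider any other generation $g\le G$, and let sums run over the classes with $q_g(\tau)>0$. Symmetry and (3) give
$$0=n_gA(\bar y_g,\bar y_g)\le\varepsilon n_g+\sum_\tau q_g(\tau)\,n_gA(a_{p(\tau)},\bar y_g)\le2gK\Big(1+\Lambda\sum_\tau\frac{q_g(\tau)}{Q_g(\tau)}\Big)-\frac Wg .$$
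The bracket is thus at least $2\Lambda$, so $\sum_\tau q_g(\tau)/Q_g(\tau)\ge1$.

Let $\Psi_g$ be the product of $\max\{1,TQ_g(\tau)\}$ over all $k$ classes. It is nondecreasing in $g$ and lies in $[1,T^{2k}]$. In each generation of the kind just considered, it is multiplied by $\prod_\tau(1+q_g(\tau)/Q_g(\tau))\ge2$. Therefore $G\le k+2k\log_2T<k\Lambda$, a contradiction. Since $G\le W$, the stage lasts until round $T$.

**Case (c).** Here $2Km\Lambda\le W\le T$. Except with probability $me^{-\Lambda}$, every action is among the first $m\Lambda$ immigrants. If generation $1$ were lost, (3) would give $A(a,\bar y_1)<V_A^*$ for every action $a$, which is impossible.

In each case the total failure probability is at most $(\Lambda+4)T^2e^{-\Lambda}\le1/T$. ∎

#### Proof of Theorem 1

**Part (a).** Take an $\varepsilon$-arms race $y_1,\dots,y_T$, and recall that $T\le m/8$. Let $U_t$ be the set of actions not $\varepsilon$-beaten by $y_t$, so $|U_t|\le\varepsilon m/(8T)$. Draw $\pi$ uniformly, and draw $b_t\sim y_t$ independently. The opponent plays $\pi^{-1}(b_t)$, and rewards are noiseless.

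Suppose the learner plays a label that neither player has used in an earlier round. Given its information, the image of this label under $\pi$ is uniform over at least $m-2T\ge3m/4$ actions. For any fixed $t$, this image lies in $U_t$ with probability at most $\varepsilon/(6T)$.

Now $\pi(i_t)$ is either one of $b_1,\dots,b_{t-1}$, none of which is in $U_t$, or the image of one of at most $T$ such new labels. So $P:=\Pr(\pi(i_t)\in U_t)\le\varepsilon/6$. Since $b_t$ is independent of $\pi(i_t)$,
$$\mathrm E(V_A^*-r_t)\ge\varepsilon(1-P)-2P\ge\varepsilon/2 .$$
Sum over $t$ and fix a permutation whose regret is at least the average.

**A bound for each stage.** Each term $\rho-3\varepsilon-r_t$ is at most $2$. So, over the rounds of any stage, we always have
$$\sum_t(\rho-3\varepsilon-r_t)\le\sum_{g\le W}\Big(\frac Wg+2\Big)\le\Lambda W. \tag{4}$$
Relabelling does not change $L$, so it suffices to prove (b) and (c) for $A$ itself.

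**Part (b).** Let $s^*$ be the first index with $1-s^*\varepsilon\le V_A^*$. Stage $s^*$ satisfies Lemma 2(a), so with probability at least $1-1/T$ every round belongs to a stage $s\le s^*$. There are at most $4/\varepsilon$ such stages, and each has $\rho\ge V_A^*-\varepsilon$. On this event, (4) gives
$$\sum_t(V_A^*-r_t)\le4\varepsilon T+\frac4\varepsilon\cdot\varepsilon^2T=8\varepsilon T .$$
The failure event adds at most $2\le\varepsilon T$ to the expectation.

**Part (c).** The claim is trivial for $\varepsilon>1/2$. Otherwise choose $s$ with $\varepsilon\le\varepsilon_s<2\varepsilon$. The first $\lfloor\ell/2\rfloor$ terms of an $\varepsilon_s$-arms race of length $\ell$ form an $\varepsilon$-arms race. Hence $L(A,\varepsilon_s)+1\le2(L+1)$, and stage $s$ satisfies Lemma 2(a).

With probability at least $1-1/T$, every round belongs to a stage $s'\le s$. Then (4) gives
$$\sum_t(-r_t)\le3\varepsilon_sT+\sum_{s'\le s}\varepsilon_{s'}T\le5\varepsilon_sT\le10\varepsilon T .$$
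The failure event again adds at most $\varepsilon T$. ∎

#### Proof of Theorem 2

Repeat the proof of Theorem 1(c), using Lemma 2(b) and $k(A,\varepsilon_s)\le k(A,\varepsilon)$. This proves the first claim. With Lemma 2(c), the same proof gives regret at most $11\varepsilon T$ whenever $T\ge56m\Lambda^4/\varepsilon^2$. Now take
$$\varepsilon=\min\Big\{k\Lambda^3\sqrt{112/T},\ \Lambda^2\sqrt{56m/T}\Big\}.$$
If this exceeds $1$, the claimed bound is trivial. ∎

#### Proof of Theorem 3

Put $\mu=1/(32\Lambda^3)$ and $\delta=\mu/(20\Lambda)$, so that $1/\delta=640\Lambda^4$ is an integer. We first assume $k\ge6400\Lambda^5$.

Let $u\ge2$ be the largest power of two not exceeding $\min\{\sqrt T,\ k/(3200\Lambda^5)\}$. Set
$$d=1+\log_2u,\qquad n=\lfloor T/u^2\rfloor,\qquad\gamma=\delta/\sqrt n,\qquad\alpha=1/(16d^2),$$
and note that $2\le d\le\Lambda$. We construct a random game and opponent, and bound the average regret from below.

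**Step 1: the phenotypes.** Take a complete binary tree with $u$ leaves, so that each root-to-leaf path has $d$ nodes. Let $|v|$ be the number of leaves in the subtree of a node $v$. The phenotypes are:

- a *dummy*;
- *keys* $1,\dots,u$;
- triples $(v,\sigma,z)$, consisting of a node $v$, a *variant* $\sigma\in[\,|v|/\delta\,]$ and a spin $z$.

There are $1+u+4ud/\delta\le3200\Lambda^5u\le k$ of them.

For each key $c$ and node $v$, draw a variant $\sigma_c(v)$ uniformly and independently. A triple at $v$ is *live* for $c$ if its variant is $\sigma_c(v)$, and *dead* otherwise.

We define an antisymmetric matrix $B$ on the phenotypes. Here "$\psi$ beats $\phi$ by $\beta$" means $B(\psi,\phi)=\beta=-B(\phi,\psi)$, and unlisted entries are zero.

1. Every other phenotype beats the dummy by $1$. Key $c$ beats each key $c'<c$ by $1$.
2. Key $c$ beats its dead triples by $1/2$ and its live non-root triples by $\alpha$. Its live root triples beat it by $d\alpha$.
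3. A triple at a node beats every triple at the parent node by $1/8$. A triple at a right child beats every triple at its left sibling by $1/8$.
4. For triples at the same leaf, $B((v,\sigma,z),(v,\sigma',z'))=\omega(z,z')$.

**Step 2: the opponent and the game.** The first $T'=u^2n$ rounds are divided into $u$ *phases*. Each phase has one *block* of $n$ rounds for each leaf, in left-to-right order. During a block, "the path" is the path from the root to that block's leaf. Each block has its own independent spin sequence from Lemma 4.

In round $t$ of phase $c$, choose a phenotype $\phi_t$ using fresh randomness. With probability $1/2$ it is key $c$. Otherwise it is the triple at a uniformly random node of the path that is live for $c$ and has the current spin.

Draw distinct uniformly random labels $J_1,\dots,J_{T'}\in[m]$. Give $J_t$ the phenotype $\phi_t$, and make all other labels dummies. The payoff $A_{ij}$ is $\gamma$ times the entry of $B$ at the phenotypes of $i$ and $j$, and rewards take values $\pm1$. The opponent plays $J_t$ in round $t\le T'$. Afterwards it plays an equilibrium strategy, so later rounds contribute nonnegative regret.

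Let $\mathrm P$ be the modified process in which a label played by the learner in round $t$ acts as a dummy unless it is one of $J_1,\dots,J_{t-1}$. Under $\mathrm P$, the future labels are uniform among those not yet shown. The learner therefore ever guesses a current or future label with probability at most $T^2/(m-T)\le\delta$. The true process and $\mathrm P$ can be coupled to agree until this happens.

Write $\psi_t$ for the phenotype with which the learner's action in round $t$ acts. Passing to $\mathrm P$ changes $\mathrm E\,B(\psi_t,\phi_t)$ by at most $2\delta$. Under $\mathrm P$, $\psi_t$ is never the key of a future phase.

**Step 3: almost every phenotype loses.** Fix a block in phase $c$. From now on, live and dead refer to $c$. Call a node *open* if it is the current leaf, or if it is a right child whose left sibling is on the path. We use three facts:

- At most $d$ nodes are open in a block.
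- An open node has not been on the path in an earlier block of this phase.
- Each node $v$ is open in at most $2|v|$ blocks of a phase.

Fix the variants $\sigma_{c'}(v)$ for all keys $c'$. Each path node is chosen with probability $1/(2d)$, which gives the following bounds for a fixed phenotype $\psi$.

| $\psi$ | Upper bound on $\mathrm E\,B(\psi,\phi_t)$ |
|---|---|
| dummy | $-1$ |
| key $c'<c$ | $-\frac12+\frac14$ |
| key $c$ | $\frac{(d-1)\alpha-d\alpha}{2d}=-\frac1{32d^3}$ |
| triple at the root | $\frac{d\alpha}2-\frac1{16d}=-\frac1{32d}$ |
| triple at any other node that is not open | $-\frac\alpha2$ |
| dead triple at an open node | $-\frac14+\frac1{2d}\big(\frac14+\frac12\big)\le-\frac1{16}$ |

For the fifth row, rule 3 contributes zero in each of the three possible cases:

- If the parent is off the path, no term of rule 3 applies.
- If the node is an inner node of the path, its gain against its parent cancels its loss against its child.
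- If the node is a left child whose sibling is on the path, its gain against its parent cancels its loss against that sibling.

Every entry of the table is at most $-\mu$. Among the phenotypes available to the learner, only live triples at open nodes are not covered.

**Step 4: copying within the block also loses.** Consider the process up to the end of the block. Let $\mathrm P'$ be obtained from $\mathrm P$ by replacing the rewards of this block with fair coins. By Lemma 3, the two processes are within total variation distance $2\gamma\sqrt n=2\delta$. So $\mathrm E\,B(\psi_t,\phi_t)$ changes by at most $4\delta$.

Under $\mathrm P'$, the spins of this block and its choices between key and path nodes are independent of the learner's actions, the labels, the variants and all earlier blocks.

Suppose the learner plays $J_s$ in round $t$, where $s<t$ is in the same block. The contributions of rules 1–3 to $\mathrm E\,B(\phi_s,\phi_t)$ cancel by antisymmetry, because the two choices are i.i.d. By Lemma 4, rule 4 contributes at most $-1/(4d^2\Lambda)\le-\mu$.

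Every other label is covered by Step 3 unless it is a live triple at an open node. Such a label must come from an earlier phase. Let $F_{t,v}$ be the event that $i_t$ is a label from an earlier phase whose phenotype is a live triple at $v$. We have shown that
$$\mathrm E'B(\psi_t,\phi_t)\le-\mu+2\sum_{v\text{ open}}\mathrm P'(F_{t,v}). \tag{5}$$

**Step 5: live variants are hard to find.** We adapt the change of measure of Auer et al. (2002). Fix an open node $v$. A *test* of $v$ is a round of this phase in which the learner plays a label from an earlier phase whose phenotype is at $v$. Put $M_v=n|v|/\delta$, and let $O_v$ be the event that at most $M_v$ tests of $v$ occur before the block.

Define two modifications of $\mathrm P'$, each affecting only tests before the block:

- Under $\mathrm P^0$, every test of $v$ is rewarded as if the triple were dead.
- Under $\mathrm P^1$, this is done only after the first $M_v$ tests.

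The laws $\mathrm P^1$ and $\mathrm P'$ agree on $O_v$.

The opponent has not played at $v$ earlier in this phase, and key $c$ does not appear in earlier phases. So under $\mathrm P'$, the variant $\sigma_c(v)$ affects the rewards only through tests of $v$ before the block. Under $\mathrm P^0$ it is therefore uniform and independent of the learner's actions and of all earlier phases.

It follows that $\mathrm P^0(F_{t,v})\le\delta/|v|\le\delta$. Also, the expected number of live triples among the first $M_v$ tests is at most $M_v\delta/|v|=n$ under $\mathrm P^0$. These are the only rounds in which $\mathrm P^0$ and $\mathrm P^1$ can differ, so by Lemma 3 their distance is at most $2\delta$. Hence
$$\mathrm P'(F_{t,v}\cap O_v)\le\mathrm P^1(F_{t,v})\le3\delta .$$

Let $N_v$ be the number of tests of $v$ in the whole phase under $\mathrm P$. The event $O_v$ is determined before the block, so Markov's inequality gives $\mathrm P'(O_v^c)=\mathrm P(O_v^c)\le\mathrm EN_v/M_v$. Since $\sum_vN_v\le un$,
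$$\sum_{t\text{ in the phase}}\ \sum_{v\text{ open at }t}\frac{\mathrm EN_v}{M_v}\le\sum_v2|v|n\cdot\frac{\delta\,\mathrm EN_v}{n|v|}\le2\delta\,un .$$
Thus the sum in (5) is at most $3d\delta+2\delta$ on average over the $un$ rounds of the phase.

**Step 6: conclusion.** Add the errors from Steps 2, 4 and 5. In the true process, the average of $\mathrm E\,B(\psi_t,\phi_t)$ over $t\le T'$ is at most
$$-\mu+2\delta+4\delta+2(3d+2)\delta\le-\mu+10\Lambda\delta=-\mu/2 .$$
Since $n\ge T/(2u^2)$, the expected regret is at least
$$\frac{\gamma\mu u^2n}2\ge\frac{\delta\mu}{2\sqrt2}\,u\sqrt T=\Omega\Big(\frac{\min\{T,k\sqrt T\}}{\Lambda^{12}}\Big).$$
Some realisation of the game and the opponent attains this average.

**Small $k$.** If $5\le k<6400\Lambda^5$, use only the dummy and the four spins. Spins beat the dummy by $1$ and play each other according to $\omega$. Take a single block with $n=T$ and $\gamma=\delta/\sqrt T$, and let $\phi_t$ be the $t$-th spin of Lemma 4.

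Define the labels, $\mathrm P$ and $\mathrm P'$ as before. Under $\mathrm P'$, every choice of the learner has expected $B$-payoff at most $-1/\Lambda$. In the true process this becomes at most $-1/\Lambda+6\delta\le-1/(2\Lambda)$. The regret is therefore at least $\delta\sqrt T/(2\Lambda)=\Omega(k\sqrt T/\Lambda^{10})$. ∎

### A.4 Sub-Gaussian Noise

Lin (2025) takes $r_t=A_{i_tj_t}+\xi_t$ with i.i.d. $1$-sub-Gaussian noise $\xi_t$. We reduce this to Assumption (A).

Put $s=\sqrt{2\Lambda}$, so that $\Pr(|\xi_t|>s)\le2e^{-\Lambda}$. Set $\xi_t$ to zero on this event. By the Cauchy–Schwarz inequality, the resulting variable has a mean $b$ with $|b|\le\sqrt{2e^{-\Lambda}}$. Replacing it by $-\operatorname{sign}(b)$ with probability $|b|/(1+|b|)$ restores mean zero. The new noise is bounded by $s$, and it agrees with the original noise in all $T$ rounds except with probability $O(T^{-4})$.

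Run HoFBL on the rewards divided by $1+s$ and clipped to $[-1,1]$. Outside the exceptional event, this is play under Assumption (A) in the game $A'=A/(1+s)$. With $\varepsilon'=\varepsilon/(1+s)$, we have $L(A',\varepsilon')\le L(A,\varepsilon)$ and $k(A',\varepsilon')=k(A,\varepsilon)$. The upper bounds of Theorems 1 and 2 therefore continue to hold, with additional powers of $\log T$.
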